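# How Heavy-Tailed Can a Neuronized Prior Be? Exact Conditions and Rates for MCMC Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuronized prior writes a regression coefficient as a Gaussian weight times an activation function of a Gaussian input. The input has light tails even when the prior does not, and for orthogonal designs this makes the accompanying Metropolis-within-Gibbs sampler geometrically ergodic. We determine which priors keep this property for general designs, with hyper-parameters held fixed. For every non-decreasing activation $T$, the sampler is geometrically ergodic if and only if the design has full column rank or $1+|T|$ changes by a factor of at most $O(\sqrt{|t|})$ over steps of some fixed length. If $p>n$, no measurable activation gives geometric ergodicity unless $P(|\theta_j|>x)\le\exp\{-c(\log x/\log\log x)^2\}$ under the prior, and this tail is attained. All polynomial-tailed priors are therefore excluded. For the horseshoe and Cauchy activations, we show that the mixing rate after $N$ sweeps is exactly $\exp\{-\Theta(N^{2/3})\}$. A Laplace input with one Metropolis step per coordinate leaves the prior unchanged and restores geometric ergodicity for every design. No other exponential-power input with exponent in $(0,2]$ does so.

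## 1 Introduction

Let the response $y\in\mathbb R^n$ follow the Gaussian linear model
$$y=X\theta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
where $X$ has nonzero columns $X_1,\dots,X_p$. When $p$ exceeds $n$, the coefficients are often given independent Gaussian scale-mixture priors with polynomial tails. The horseshoe (Carvalho et al., 2010) is the best-known example, and such tails lead to nearly optimal posterior contraction (Song and Liang, 2023). Shin and Liu (2022) represent these and other priors in a common form. We allow their Gaussian input to have a general exponent, which will help to isolate its role.

**Definition 1.1 (Neuronized prior with input exponent $q$).** For a Borel function $T:\mathbb R\to\mathbb R$ and $0<q\le2$, let
$$\theta_j=T(\alpha_j-\alpha_0)w_j,\qquad j=1,\dots,p,$$
where $\alpha_j$ has density proportional to $\exp(-|t|^q/2)$, $w_j\sim N(0,\tau_w^2)$, and all these variables are independent. The neuronized priors of Shin and Liu have $q=2$.

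One motivation for this form is computational. A random-walk Metropolis–Hastings (RWMH) update of a heavy-tailed local scale is not geometrically ergodic, whereas neuronization moves the heavy tail into $T$. Shin and Liu (2022, Theorem 5.4) prove that their RWMH-within-Gibbs sampler is geometrically ergodic when $X$ is orthogonal and the hyper-parameters are fixed, with no restriction on how fast $T$ grows. Orthogonality requires $p\le n$. We ask how much of the tail can be moved into the activation function when $p>n$.

Later work established geometric ergodicity for general designs for samplers that draw the local scales from exact conditional distributions. Following Khare and Hobert (2013) and Pal and Khare (2014), the horseshoe and its relatives were treated by Johndrow et al. (2020), Biswas et al. (2022), Bhattacharya et al. (2022) and Hamura (2025). These papers give sufficient conditions, and they allow some random hyper-parameters. Transferring such results to Metropolis updates requires control of the conditional updates (Qin et al., 2023; Ascolani et al., 2024), and those are the updates that degenerate here.

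The closest general method is that of Johnson and Geyer (2012), who make RWMH geometrically ergodic by transforming the target to have super-exponentially light tails. It is known that light tails alone do not suffice when the target has narrowing ridges (Roberts and Tweedie, 1996; Jarner and Hansen, 2000). It is also known that the stability of a hierarchical Gibbs sampler depends on its parametrization (Papaspiliopoulos and Roberts, 2008). To our knowledge, neither an exact criterion nor an exact subgeometric rate was available for Metropolis updates of local scales. Our results are as follows.

- *An exact criterion.* For all designs and all activations with monotone tails, we give a necessary and sufficient condition for geometric ergodicity.
- *The attainable priors.* We find the heaviest prior tail compatible with geometric ergodicity when $p>n$, over all measurable activations.
- *Exact rates.* For horseshoe-type activations and $1<q\le 2$, we prove matching upper and lower bounds of the form $\exp\{-\Theta(N^{q/(2q-1)})\}$.
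- *Remedies.* Geometric ergodicity is recovered for the same prior by taking $q=1$, or by integrating out all the weights.

Section 2 describes the sampler and the classes of activations. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 The Sampler and the Activation Functions

### 2.1 The Metropolis-within-Gibbs sampler

As in Theorem 5.4 of Shin and Liu (2022), $\sigma^2$, $\tau_w^2$ and $\alpha_0$ are fixed. Dividing $(y,X)$ by $\sigma$ and replacing $T$ by $\tau_wT(\cdot-\alpha_0)$, we take $\sigma=\tau_w=1$ and $\alpha_0=0$. This affects none of the conditions below.

Let $D=\mathrm{diag}\{T(\alpha_j)\}$, $\theta=Dw$, $e=y-X\theta$ and $d_j=\|X_j\|$. The posterior density of $(\alpha,w)$ is proportional to $\exp(-H/2)$, where
$$H=\|\alpha\|_q^q+Q,\qquad Q=\|w\|^2+\|e\|^2 .$$
Fix a step size $h>0$ and an integer $M\ge1$. For $q=2$ the following is Algorithm 1 of Shin and Liu, whose defaults are $h=2$ and $M=10$. All random variables drawn in it are independent.

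**Algorithm 1 (one sweep).**

*Refresh.* Set $w=\mu+\Sigma^{1/2}W$, where $\Sigma=(I+DX^{\mathsf T}XD)^{-1}$, $\mu=\Sigma DX^{\mathsf T}y$ and $W\sim N(0,I_p)$.

*Stage $j$, for $j=1,\dots,p$.* Compute $z_j=d_j\theta_j+X_j^{\mathsf T}e/d_j$ from the current state, and put
$$v_j(t)=1+d_j^2T(t)^2,\qquad F_j(t)=|t|^q+\frac{z_j^2}{v_j(t)}+\log v_j(t).$$

1. For $i=1,\dots,M$, draw $\xi_{ji}\sim N(0,h^2)$ and an exponential variable $E_{ji}$ with mean 2. Move $\alpha_j$ to $\alpha_j+\xi_{ji}$ if this raises $F_j$ by at most $E_{ji}$.
2. Set $w_j=d_jT(\alpha_j)z_j/v_j(\alpha_j)+G_j/\sqrt{v_j(\alpha_j)}$, where $G_j\sim N(0,1)$.

Every stage preserves the joint posterior. The successive values $\alpha^{(N)}$ form a Markov chain with kernel $P$, whose invariant law $\pi$ is the marginal posterior. The algorithm is *geometrically ergodic* if there are $\rho<1$ and a finite function $C(\cdot)$ with
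$$\|P^N(\alpha,\cdot)-\pi\|_{TV}\le C(\alpha)\rho^N\quad\text{for all }\alpha\text{ and }N.$$
The pair $(\alpha,w)$ converges at the same rate, up to a shift of one sweep.

### 2.2 Three classes of activation functions

**Definition 2.1.** Let $T$ be bounded on compact sets.

(a) $T$ has *monotone tails* if $|T|$ is monotone on $(-\infty,-t_0]$ and on $[t_0,\infty)$ for some $t_0>0$.

(b) $T$ has *moderate growth* if there are $\delta,C>0$ such that
$$1+T(u)^2\le C(1+|t|)^{q-1}\{1+T(t)^2\}\qquad\text{whenever }|u-t|\le\delta. \tag{1}$$

(c) $T$ is of *horseshoe type* if it is unbounded and, for each sign, the function $t\mapsto|T(\pm t)|$ is, for large $t$, either non-increasing or differentiable with
$$\frac{d}{dt}\log T(\pm t)^2\sim\lambda_\pm\,q\,t^{q-1},\qquad 0<\lambda_\pm<\infty .$$

Every non-decreasing activation has monotone tails, and so does every activation of horseshoe type. For $q>1$, ReLU, the identity, $e^{\lambda t}$ and $\max(1,t)^{\lambda t}$ have moderate growth, while activations of horseshoe type do not.

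For $q=2$, class (c) contains the generalized horseshoe and Cauchy activations of Shin and Liu,
$$\exp\{\lambda_1\mathrm{sign}(t)t^2+\lambda_2t+\lambda_3\},\qquad \exp\{\lambda_1t^2+\lambda_2t+\lambda_3\},\qquad\lambda_1>0.$$
These include the activations in their contraction result for continuous priors (their Theorem 5.2).

Let $\Phi_q$ be the distribution function of the input. Its hazard rate is asymptotic to $qt^{q-1}/2$. Hence the activation $\tan\{\frac\pi2\Phi_q(t)\}$, which gives exactly the horseshoe prior, is of horseshoe type. For the same reason, $m=\Phi_2^{-1}\circ\Phi_q$ satisfies $(m^2)'\sim qt^{q-1}$. Thus, if $T$ is of horseshoe type for a Gaussian input, then $T\circ m$ is of horseshoe type for exponent $q$ and gives the same prior on $\theta$.

## 3 Convergence Properties of the Sampler

All results hold for every response $y$ and step size $h$, and for every $M$ unless stated otherwise.

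### 3.1 A necessary and sufficient condition

**Theorem 3.1.** *Let $1<q\le2$, and let $T$ have monotone tails. Algorithm 1 is geometrically ergodic if and only if $X$ has full column rank or $T$ has moderate growth.*

No smoothness of $T$ is needed. For the Gaussian input, condition (1) permits factorial growth and nothing essentially faster.

To see where (1) comes from, take two identical columns and let $\alpha_1=\alpha_2=t$ be large. The data constrain only $\theta_1+\theta_2$, so the refresh produces $\theta_1\approx-\theta_2$ of order $T(t)$. With $\theta_2$ held fixed, moving $\alpha_1$ to $t-\delta$ gains about $\delta t^{q-1}$ in log prior and loses about $T(t)^2/T(t-\delta)^2$ in log likelihood. Condition (1) says that the loss is at most of the order of the gain.

### 3.2 The heaviest attainable tails

Many activations give the same prior, so one might hope to avoid the obstruction with an oscillating activation. The next result rules this out.

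**Theorem 3.2.** *Let $1<q\le2$, and let $T$ be any Borel function. If Algorithm 1 is geometrically ergodic for one data set with $\mathrm{rank}(X)<p$, then for some $c>0$ and all large $x$ the prior satisfies*
$$P(|\theta_j|>x)\le\exp\left\{-c\left(\frac{\log x}{\log\log x}\right)^q\right\}. \tag{2}$$
*Conversely, for each $c>0$ there is a non-decreasing $T$ with $-\log P(|\theta_j|>x)\sim c(\log x/\log\log x)^q$ for which Algorithm 1 is geometrically ergodic for every data set.*

A prior satisfying (2) has all moments finite. When $p>n$, Algorithm 1 with a Gaussian input is therefore not geometrically ergodic for any representation of the horseshoe, of a Student $t$ prior, or of a spike-and-slab prior with a Cauchy slab.

### 3.3 Exact rates for horseshoe and Cauchy activations

Let $\beta(N)=\int\|P^N(\alpha,\cdot)-\pi\|_{TV}\,\pi(d\alpha)$ be the absolute regularity coefficient of the stationary chain.

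**Theorem 3.3.** *Let $1<q\le2$, let $T$ be of horseshoe type, and let $\mathrm{rank}(X)<p$. There are $c,C>0$ such that, for all large $N$,*
$$\exp\{-CN^{q/(2q-1)}\}\le\beta(N)\le\exp\{-cN^{q/(2q-1)}\}.$$
*Moreover, $\|P^N(\alpha,\cdot)-\pi\|_{TV}\le C(\alpha)\exp\{-cN^{q/(2q-1)}\}$ with $C(\alpha)<\infty$ for every $\alpha$.*

This rate still gives a central limit theorem for functions with $2+\varepsilon$ posterior moments (see Jones, 2004). Table 1 collects the conclusions for the four activations tabulated by Shin and Liu.

| Activation $T(t)$ | Target prior | $\mathrm{rank}(X)=p$ | $\mathrm{rank}(X)<p$ |
|---|---|---|---|
| $\max(0,t)$ | Spike-and-slab | geometric | geometric |
| $t$ | Bayesian Lasso | geometric | geometric |
| $\exp\{0.5\,\mathrm{sign}(t)t^2+0.733t\}$ | Horseshoe | geometric | $\exp\{-\Theta(N^{2/3})\}$ |
| $\exp\{0.5t^2-1.27t+0.29\}$ | Cauchy | geometric | $\exp\{-\Theta(N^{2/3})\}$ |

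Table 1: Convergence of Algorithm 1 with a Gaussian input.

### 3.4 Restoring geometric ergodicity

The exponent in Theorem 3.3 increases to one as $q$ decreases to one. This points to a Laplace input, for which a horseshoe-type activation grows exponentially and the random walk acts on large scales through their logarithms.

**Theorem 3.4.** *Let $0<q\le2$ and $M=1$, and let $T$ be of horseshoe type. If $q=1$, Algorithm 1 is geometrically ergodic for every design. If $q\ne1$ and $\mathrm{rank}(X)<p$, it is not geometrically ergodic.*

Passing from $q=1$ to $q=2$ turns exponential tails into super-exponential ones, as in Johnson and Geyer (2012). Inside this Gibbs scheme, that transformation destroys geometric ergodicity. The Gaussian input can be kept if all the weights are integrated out, at the cost of a more expensive update.

**Proposition 3.5.** *Let $1<q\le2$, and let $T$ have monotone tails. Consider the sampler that updates $\alpha_1,\dots,\alpha_p$ in turn, each by $M$ RWMH steps with $N(0,h^2)$ increments targeting $\pi(\alpha_j\mid\alpha_{(-j)})$. This sampler is geometrically ergodic for every design.*

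## 4 Discussion

With a design of full column rank, an arbitrarily heavy tail can be placed in the activation function without losing geometric convergence. With a rank-deficient design, the limit is the tail in (2). For horseshoe-type priors the loss is stretched exponential, and it is removed by changing the input distribution.

Two limitations should be noted. First, our constants depend on the data, so the results concern convergence in $N$ and do not bound mixing times as $p$ grows. In particular, they are compatible with the good effective sample sizes reported by Shin and Liu. Second, we do not treat updates of $\sigma^2$, $\tau_w^2$ or $\alpha_0$, or the case $q=1$ with $M>1$.

# Supplementary Materials

## A Proofs of Main Results

Positive constants $c,C$ may depend on $X,y,T,q,h,M$ and may change from line to line. A subscript indicates further dependence. The $N(0,1)$ and $N(0,h^2)$ densities are $\phi$ and $\phi_h$. For one sweep from $\alpha$ to $\alpha'$, let
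$$\Lambda=1+\|W\|+\|G\|,\qquad \Xi=\sum_{j,i}|\xi_{ji}|,\qquad \mathcal E=\sum_{j,i}E_{ji},\qquad\Omega_K=\{\Lambda+\Xi+\mathcal E\le K\}.$$
Put $U_j=F_j-\log v_j$, and let $R_j=z_j^2/v_j(\alpha_j)$, evaluated at the start of stage $j$. At that time $w_j$ and $\theta_j$ still have the values produced by the refresh.

Let $J$ be the union of the supports of the vectors in $\ker X$. It is empty exactly when $X$ has full column rank. Otherwise some $b\in\ker X$ has support $J$. For $j\notin J$, $\theta_j$ is a linear function of $X\theta=y-e$.

### A.1 Basic properties of a sweep

**Lemma A.1.** *Uniformly in $\alpha$, the following hold for the refresh.*

*(a) $Q\le\|y\|^2+\|W\|^2$, and $P(\|w\|\le\eta)\ge c_\eta$ for every $\eta>0$.*

*(b) If $|T(\alpha_k)|\ge x>0$ for all $k\in J$, then $P(|\theta_j|\le\eta x)\le C\eta$ for all $j\in J$ and $\eta>0$.*

*(c) $\Sigma_{jj}\le1$ and $\|D\mu\|\le C$.*

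*(d) The density $\pi(\alpha)$ is within constant factors of $\exp(-\|\alpha\|_q^q/2)\det(I+XD^2X^{\mathsf T})^{-1/2}$.*

*Proof.* We have $Q(w)=Q(\mu)+(w-\mu)^{\mathsf T}\Sigma^{-1}(w-\mu)$. Taking $w=0$ shows that $Q(\mu)$ and $\mu^{\mathsf T}\Sigma^{-1}\mu$ are at most $\|y\|^2$. Since $\Sigma\preceq I$, we also have $\|w\|\le\|\Sigma^{-1/2}\mu+W\|$. This proves (a), and integrating out $w$ gives (d).

For (b), let $g_k=b_k/T(\alpha_k)$ on $J$ and $g_k=0$ elsewhere. Then $XDg=0$, so $g^{\mathsf T}\Sigma^{-1}g\le\|b\|^2/x^2$. By Cauchy–Schwarz, $g_j^2\le\Sigma_{jj}\,g^{\mathsf T}\Sigma^{-1}g$. Hence the Gaussian variable $\theta_j$ has variance at least $b_j^2x^2/\|b\|^2$.

The bound on $\hat\theta=D\mu$ is known (Stewart, 1989; Bhattacharya et al., 2022), and we include a short argument. Consider the closed cone of vectors $g$ supported in the support of $\hat\theta$ with $g_k\hat\theta_k\ge0$ for all $k$. It contains no nonzero vector of $\ker X$. Indeed, subtracting a small multiple of such a vector from $\hat\theta$ would lower $\|w\|$ without changing $e$, although $\mu$ minimizes $Q$. By compactness, $\|g\|\le C\|Xg\|$ on the cone. There are finitely many such cones, and $\|X\hat\theta\|\le2\|y\|$. ∎

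**Lemma A.2.** *(a) At the start of stage $j$ we have $R_j\le Q$. The stage raises $H$ by at most $U_j(\alpha_j')-U_j(\alpha_j)+G_j^2$.*

*(b) Suppose that no $\alpha_k$ with $k\in J$ has moved before stage $j$. Then $Q\le C\Lambda^2$ at the start of that stage, and $|z_j|\le C\Lambda$ if $j\notin J$.*

*Proof.* The part of $Q$ that depends on $(\alpha_j,w_j)$ is
$$w_j^2+\{z_j-d_jT(\alpha_j)w_j\}^2=\frac{z_j^2}{v_j(\alpha_j)}+v_j(\alpha_j)\left\{w_j-\frac{d_jT(\alpha_j)z_j}{v_j(\alpha_j)}\right\}^2 ,$$
and the remaining part is nonnegative. The display is at least $R_j$ before the stage and equals $z_j^2/v_j(\alpha_j')+G_j^2$ after it. This proves (a).

A stage $k$ in which $\alpha_k$ does not move thus raises $Q$ by at most $G_k^2$. A stage with $k\notin J$ has $z_k^2\le C(1+Q)$ and raises $Q$ by at most $z_k^2+G_k^2$. Part (b) follows by induction from Lemma A.1(a). ∎

**Lemma A.3.** *(a) Let $T$ be bounded on compact sets. On each compact set, $P(\alpha,\cdot)$ dominates a fixed positive multiple of the uniform law on $[-1,1]^p$. Consequently, the chain is geometrically ergodic if some finite $V\ge1$ has $PV$ locally bounded and $\limsup_{\|\alpha\|\to\infty}PV/V<1$.*

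*(b) If the chain is geometrically ergodic, there are $\eta,\gamma,C>0$ such that every set $\mathcal A$ with $\pi(\mathcal A)\le\eta$ satisfies*
$$P_\pi(\alpha^{(0)},\dots,\alpha^{(N)}\in\mathcal A)\le Ce^{-\gamma N}\quad\text{for all }N .$$

*Proof.* (a) Restrict to sweeps in which $\Lambda\le2$ and all proposals lie in $[-1,1]$ and are accepted. The $z_j$ are then bounded, so all proposal densities and acceptance probabilities are bounded below. The chain is thus irreducible and aperiodic, and compact sets are small. The last assertion is the geometric drift theorem (Meyn and Tweedie, 2009, Theorem 15.0.1).

(b) By Roberts and Rosenthal (1997, Proposition 2.1), geometric ergodicity gives $\rho<1$ and $V\ge1$ with $\pi(V)<\infty$ such that $|P^mf-\pi(f)|\le C\rho^mV$ holds $\pi$-a.e. whenever $|f|\le V$. Choose $m$ with $C\rho^m\le1/4$, and $\eta$ so that $\pi(\mathcal A)\le\eta$ implies $\pi(V1_{\mathcal A})\le1/4$. Then $P^m(V1_{\mathcal A})\le V/2$. Iterating gives $P_\pi(\alpha^{(m)},\alpha^{(2m)},\dots,\alpha^{(km)}\in\mathcal A)\le2^{-k}\pi(V)$. ∎

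### A.2 The criterion

*Proof of Theorem 3.1, sufficiency.* Let $V(\alpha)=\exp\|\alpha\|_q$ and $a=\|\alpha\|_q$, so that $V(\alpha')/V(\alpha)\le e^\Xi$. We construct constants $c_1,c_2>0$ and an event $\Gamma$ with $P(\Gamma)\ge c_2$, none depending on $K$, such that for each fixed $K$, as $a\to\infty$,
$$\|\alpha'\|_q\le a+o(1)\ \text{ on }\Omega_K,\qquad \|\alpha'\|_q\le a-c_1\ \text{ on }\Omega_K\cap\Gamma. \tag{3}$$
It then follows that
$$\limsup_{a\to\infty}\frac{PV}{V}\le1-\{c_2-P(\Omega_K^c)\}(1-e^{-c_1})+\mathbb E[e^\Xi;\Omega_K^c].$$
The right side is less than one for large $K$, and Lemma A.3(a) applies.

On each tail, $|T|$ is either bounded or non-decreasing away from the origin. Hence
$$v_j(t)\le Cv_j(u)\quad\text{if }t,u\text{ lie in the same tail and }|t|\le|u|. \tag{4}$$

We claim that, on $\Omega_K$, every accepted step $t\to u$ raises $U_j$ by at most $C_K\log a$. Such a step raises $F_j$ by at most $K$.

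- Under moderate growth, iterating (1) gives $|\log v_j(u)-\log v_j(t)|\le C_K\log a$, which proves the claim.
- Under full column rank, $|z_j|\le CK$ by Lemma A.2(b). A step with $|u|\le|t|$ or $|t|\le t_0+K$ then raises $U_j$ by at most $C_K$. Any other step goes outward within one tail, and (4) bounds the increase by $K+C$.

By Lemmas A.1(a) and A.2(a), on $\Omega_K$,
$$H\le a^q+C_K\log a\quad\text{after the refresh and after every stage.} \tag{5}$$
Since $q>1$, this gives the first part of (3).

Choose $j$ with $|\alpha_j|\ge a/p$. Take $\delta$ from (1), or $\delta=1$ under full column rank. For $\eta\in(0,1)$, let $\Gamma$ be the event that:

- $\|w\|\le\eta$ after the refresh;
- the increments of the stages before $j$ have total absolute value at most $\eta$;
- $\xi_{j1}$ points toward the origin and $\delta/2\le|\xi_{j1}|\le\delta$.

By independence and Lemma A.1(a), $P(\Gamma)\ge c_\eta$. On $\Omega_K\cap\Gamma$, the $q$-norm of the current inputs at the start of stage $j$ is at least $a-\eta$. So (5) gives $Q\le q\eta a^{q-1}+C_K\log a$ at that time. With $t=\alpha_j$ and $u=t+\xi_{j1}$, moderate growth yields
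$$\frac{z_j^2}{v_j(u)}\le2w_j^2\frac{v_j(t)}{v_j(u)}+2\|e\|^2\le C\eta a^{q-1}+C_K\log a .$$
Under full column rank the left side is at most $C_K$.

In both cases $|u|^q-|t|^q\le-c_3a^{q-1}$, with $c_3>0$ independent of $\eta$ and $K$. Fix $\eta$ with $C\eta\le c_3/4$. Then $U_j(u)-U_j(t)\le-c_3a^{q-1}/2$ for large $a$. By (1) or (4), $\log\{v_j(u)/v_j(t)\}\le C\log a$, so this step is accepted. Adding the contributions of the other steps gives $\|\alpha'\|_q^q\le a^q-c_3a^{q-1}/3$. This proves the second part of (3). ∎

*Proof of Theorem 3.1, necessity.* Suppose that $J\ne\emptyset$ and that (1) fails for every $\delta$. We use the rejection-probability obstruction of Roberts and Tweedie (1996), applied to the block $\alpha_J$. Fix $\varepsilon>0$. The constants $\delta$ (small) and $K$ (large) will depend only on $\varepsilon$.

There is a sequence of pairs $(t,t^*)$ with $|t^*-t|\le\delta$ along which
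$$\frac{1+T(t^*)^2}{(1+|t|)^{q-1}\{1+T(t)^2\}}\to\infty .$$
Local boundedness forces $|t|\to\infty$. After passing to a subsequence and reflecting if necessary, $t\to+\infty$. Then $|T|$ is non-decreasing on the right tail, and $t^*>t$. Near a continuity point of $|T|$, choose an interval $I\subset(t^*,t^*+\delta)$ on which $|T|\le2x$, where $x=\inf_I|T|$. We have
$$I\subset(t,t+2\delta),\qquad \frac{x^2}{t^{q-1}\{1+T(t)^2\}}\to\infty. \tag{6}$$

Let $\alpha_j\in I$ for all $j\in J$, with the other coordinates arbitrary. Consider the event that $\Omega_K$ holds, all $|\xi_{ji}|>2\delta$, and the refresh gives $|\theta_j|\ge x/K$ for all $j\in J$. By Lemma A.1(b), we can choose $\delta$ and $K$ so that it has probability at least $1-\varepsilon$.

We show that no coordinate in $J$ moves on this event when $t$ is large. Suppose that none has moved before stage $j\in J$. By Lemma A.2, $R_j\le C_K$ and $|z_j|\ge d_jx/K-CK$, so also $R_j\ge c_K$. An outward proposal $u>\alpha_j+2\delta$ has
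$$F_j(u)-F_j(\alpha_j)\ge2\delta qt^{q-1}-R_j>K .$$
An inward proposal lies in $(t-K,t)$. By (6), $r=v_j(\alpha_j)/v_j(u)$ satisfies $r/t^{q-1}\to\infty$ uniformly in such $u$. Therefore
$$F_j(u)-F_j(\alpha_j)\ge-C_Kt^{q-1}-\log r+c_K(r-1)>K .$$
All $M$ proposals are rejected, as claimed.

The bound is uniform in the coordinates outside $J$. Hence $\alpha_J$ is unchanged after $N$ sweeps with probability at least $(1-\varepsilon)^N$. Since $\pi$ has a density, $\|P^N(\alpha,\cdot)-\pi\|_{TV}\ge(1-\varepsilon)^N$. Any geometric rate would satisfy $\rho\ge1-\varepsilon$, and $\varepsilon$ is arbitrary. ∎

*Proof of Proposition 3.5.* By Lemma A.1(d) and the matrix determinant lemma, the function $-2\log\pi$ of $t=\alpha_j$ equals
$$|t|^q+\log\{1+k_jT(t)^2\}+O(1)$$
up to a term free of $t$. Here $k_j\in[0,d_j^2]$ depends on $\alpha_{(-j)}$, and the $O(1)$ term is uniform. Inequality (4) holds for $1+k_jT^2$, uniformly in $k_j$.

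On $\Omega_K$, every accepted step therefore raises $|t|^q$ by at most $C_K$. For large $\|\alpha\|_q$, a first proposal that moves the largest coordinate inward by an amount in $[1/2,1]$ is accepted. These two facts give (3). Compact sets are small as in Lemma A.3(a), and the same drift argument applies. ∎

### A.3 The attainable tails

*Proof of Theorem 3.2.* Take $\gamma$ from Lemma A.3(b), decreased if necessary so that $\gamma\le1/5$. Define $\varepsilon$ by $1-\varepsilon=e^{-\gamma/2}$. For a large integer $L$, let $m_L$ be the prior probability of $B_L=\{t:e^L\le|T(t)|<e^{L+1}\}$. Put
$$A=\kappa L/\log L,\qquad\text{where }10\kappa\,pM\phi_h(0)=\varepsilon/2 .$$

We first find a range of scales that is rarely proposed. The interval $[L/2,L]$ contains at least $L/(5\log L)$ disjoint intervals of length $2\log L$. By the pigeonhole principle, there is $\ell\in[L/2,L]$ such that
$$\mathcal G=\{t\in[-A,A]:e^\ell/L^2\le|T(t)|<e^\ell\}$$
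has Lebesgue measure at most $10\kappa$. Let $\mathcal A=\{\alpha:|T(\alpha_j)|\ge e^\ell\text{ for all }j\in J\}$. Call a sweep *regular* if $H\le A^q$ after the refresh and after every stage. At those times $\|\alpha\|_\infty\le A$ and $\|w\|,\|e\|\le L$.

Suppose that a regular sweep leads from $\alpha\in\mathcal A$ to $\alpha'\notin\mathcal A$. For some $j\in J$, either $\alpha_j'\in\mathcal G$ or $|T(\alpha_j')|<e^\ell/L^2$. The first alternative requires one of the $pM$ proposals to fall in $\mathcal G$, which has probability at most $\varepsilon/2$. Under the second, $|\theta_j'|\le e^\ell/L$. Stage $j$ changes the residual by $X_j(\theta_j-\theta_j')$, so $|\theta_j-\theta_j'|\le2L/d_j$. The refresh must then have given $|\theta_j|\le2e^\ell/L$, which has probability $O(1/L)$ by Lemma A.1(b).

Thus, from every point of $\mathcal A$, a sweep is irregular or ends in $\mathcal A$ with probability at least $1-\varepsilon$. By induction, with probability at least $(1-\varepsilon)^N$, either one of the first $N$ sweeps is irregular or all of them end in $\mathcal A$.

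In stationarity, the state after the refresh and after each stage has the joint posterior law. Since $\int e^{-H/4}\,d\alpha\,dw<\infty$, a stationary sweep is irregular with probability at most $Ce^{-A^q/4}$. Also $\pi(\mathcal A)\to0$ as $L\to\infty$, so Lemma A.3(b) gives
$$\pi(\mathcal A)e^{-\gamma N/2}\le Ce^{-\gamma N}+CNe^{-A^q/4}.$$
Taking $N=\lceil A^q\rceil$ yields $\pi(\mathcal A)\le Ce^{-\gamma A^q/2}$. On the other hand, Lemma A.1(d) gives $\pi(\mathcal A)\ge\pi(B_L^p)\ge c\,m_L^pe^{-pL}$. Since $A^q/L\to\infty$,
$$m_L\le\exp\{-c(L/\log L)^q\}\quad\text{for all large }L .$$
Summing over $L$ and using $P(|\theta_j|>x)\le P(|T(\alpha_j)|>\sqrt x)+P(|w_j|>\sqrt x)$ proves (2).

For the converse, let $T(t)=\max(1,t)^{\lambda t}$ with $\lambda>0$. It satisfies (1) with $\delta=(q-1)/(2\lambda)$, so Theorem 3.1 applies. Its inverse at $x$ is asymptotic to $\log x/(\lambda\log\log x)$. The bounds
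$$P(|w_j|>1)\,P\{T(\alpha_j)>x\}\le P(|\theta_j|>x)\le P\{T(\alpha_j)>x/\log x\}+P(|w_j|>\log x)$$
give the stated tail with $c=\lambda^{-q}/2$. ∎

### A.4 Activations of horseshoe type

We state the estimates for the right tail; the left tail is symmetric. A tail is called *growing* if it satisfies the derivative condition of Definition 2.1(c), and its constant is written $\lambda$. Note that $\log v_j(t)\le C(1+|t|^q)$ for all $t$.

**Lemma A.4.** *Let $\Delta=u^q-t^q$. As $\min(t,u)\to\infty$, the following hold uniformly in $z_j$.*

*(a) On a non-increasing tail, $F_j(u)-F_j(t)\ge\Delta-o(1)$ for $u>t$.*

*(b) On a growing tail, with $R=z_j^2/v_j(t)$ and some $\lambda'=\lambda+o(1)$,*
$$F_j(u)-F_j(t)=(1+\lambda')\Delta+R(e^{-\lambda'\Delta}-1). \tag{7}$$
*This is at least $\Delta-R$ when $\Delta\ge0$. For both signs of $\Delta$,*
$$F_j(u)-F_j(t)\ge|\Delta|-C\{1+R+\log_+(1/R)\}. \tag{8}$$

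*Proof.* In (a), $\log v_j$ converges and $z_j^2/v_j$ is non-decreasing. In (b), Cauchy's mean value theorem gives $\log\{v_j(u)/v_j(t)\}=\lambda'\Delta$, which proves (7). For $\Delta<0$, inequality (8) follows from $Re^r-kr\ge k-k\log(k/R)$, with $r=\lambda'|\Delta|$ and $k=(2+\lambda')/\lambda'$. ∎

For $0<s<1/4$, $\lambda\ge0$ and $Z\sim N(0,1)$, define $g(\Delta)=e^{s\Delta}-1$ and the limiting acceptance probabilities
$$\chi_R(\Delta)=\min\left[1,\exp\left\{-\tfrac12(1+\lambda)\Delta-\tfrac12R(e^{-\lambda\Delta}-1)\right\}\right],\qquad\bar\chi(\Delta)=\mathbb E\chi_{Z^2}(\Delta).$$

**Lemma A.5.** *The product $g(\Delta)\chi_R(\Delta)$ is non-decreasing in $R$. For $\Delta>0$, we have $\bar\chi(\Delta)\le e^{-\Delta/2}$ and*
$$g(\Delta)\bar\chi(\Delta)+g(-\Delta)\bar\chi(-\Delta)<0 .$$

*Proof.* The function $\chi_R(\Delta)$ is non-decreasing in $R$ when $\Delta>0$ and non-increasing when $\Delta<0$. This proves the first assertion. Next,
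$$\bar\chi(\Delta)=\int\min\{\phi(z),\,e^{-(1+\lambda)\Delta/2}\phi(ze^{-\lambda\Delta/2})\}\,dz .$$
Substituting $z=z'e^{\lambda\Delta/2}$ gives $\bar\chi(\Delta)=e^{-\Delta/2}\bar\chi(-\Delta)$. The sum in the lemma therefore equals $-\bar\chi(-\Delta)(1-e^{-s\Delta})(1-e^{(s-1/2)\Delta})$, which is negative. ∎

On a growing tail, the next drift function behaves like a small power of the local scale, as in Bhattacharya et al. (2022).

**Lemma A.6.** *Let $T$ be of horseshoe type and let $X$ be arbitrary. Suppose that $1<q\le2$, or that $q=M=1$. For small $s>0$, the function $V(\alpha)=\sum_je^{s|\alpha_j|^q}$ has $PV$ locally bounded, and*
$$PV(\alpha)\le V(\alpha)-c\,a^{1-q}e^{sa^q}\qquad\text{when }a=\|\alpha\|_\infty\text{ is large.}$$

*Proof.* **Reduction to one coordinate.** With $\Delta_j=|\alpha_j'|^q-|\alpha_j|^q$,
$$PV-V=\sum_je^{s|\alpha_j|^q}\,\mathbb Eg(\Delta_j).$$
The event $\Omega=\{\Xi\le a/4,\ \Lambda^2+\mathcal E\le a^q\}$ has $P(\Omega^c)\le Ce^{-ca^q}$. Since $|\alpha_j'|^q\le2a^q+2\Xi^q$, we can fix $s$ so small that $PV$ is locally bounded and, by Cauchy–Schwarz, $\mathbb E[e^{s|\alpha_j'|^q};\Omega^c]\le Ce^{-ca^q}$. As $|g(\Delta_j)|\le e^{s|\alpha_j'|^q}$, subsets of $\Omega^c$ can be discarded below.

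On $\Omega$, all visited points have absolute value at most $2a$, and $0\le\log v_j\le Ca^q$ at such points. Each accepted step thus raises $U_j$ by at most $Ca^q$. By Lemmas A.1(a) and A.2(a), $H\le C_0a^q$ at the start of every stage.

Coordinates with $|\alpha_j|\le a/2$ contribute at most $Ce^{s(3a/4)^q}$ to $PV-V$. It remains to show that $\mathbb Eg(\Delta_j)\le-ca^{1-q}$ whenever $|\alpha_j|>a/2$. For this it suffices to show that every sequence of such states with $a\to\infty$ has a subsequence along which
$$\limsup a^{q-1}\,\mathbb Eg(\Delta_j)<0. \tag{9}$$
We may assume that $j$ is fixed and $t=\alpha_j>0$. Put $\Xi_j=\sum_i|\xi_{ji}|$. When $\Xi_j\le a/4$, all proposals of stage $j$ are at least $a/4$. We first treat $q>1$.

**A non-increasing tail.** Since $F_j(\alpha_j')\le F_j(t)+\mathcal E$, Lemma A.4(a) gives $\Delta_j\le\mathcal E+1$ on $\Omega$. A positive $\Delta_j$ then requires a proposal in an interval of length $C(\mathcal E+1)a^{1-q}$. So the positive part of $g(\Delta_j)$ has expectation tending to zero.

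If $\xi_{j1}\in[-2,-1]$, the first proposal is accepted. Applying the same bound from the new point gives $\Delta_j\le-ca^{q-1}+\mathcal E+1$ on $\Omega$. The negative part of $g(\Delta_j)$ thus has expectation bounded away from zero, and (9) follows.

**A growing tail, conditionally on $R_j$.** Given the past, the law of the Metropolis steps of stage $j$ depends only on $t$ and $R_j$. Define
$$\Psi(R)=qt^{q-1}\,\mathbb E[g(\Delta_j);\,\Xi_j\le a/4\mid R_j=R],\qquad\psi(R)=\int_{\mathbb R}g(\Delta)\chi_R(\Delta)\,d\Delta,$$
so that $\psi(0)=-\infty$. We claim that
$$\Psi(R)\le C(1+R)e^{sR},\qquad \Psi(R)\to M\phi_h(0)\psi(R_0)\ \text{ as }a\to\infty\text{ and }R\to R_0\in[0,\infty). \tag{10}$$

By Lemma A.4(b), $\alpha_j'>t$ implies $\Delta_j\le R+\mathcal E$. Some proposal must then fall in an interval of length at most $(R+\mathcal E)/(qt^{q-1})$. Given the exponential variables and the earlier increments, each proposal has density at most $\phi_h(0)$. The positive part of $g(\Delta_j)$ therefore contributes at most $C\,\mathbb E[(R+\mathcal E)e^{s(R+\mathcal E)}]$ to $\Psi(R)$. This proves the bound in (10).

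Suppose that $R_0>0$. By (8), the set $\mathcal S=\{u\ge a/4:F_j(u)\le F_j(t)+\mathcal E\}$ has length at most $C_{R_0}(1+\mathcal E)a^{1-q}$. Let $Y_i=g\{(t+\xi_{ji})^q-t^q\}$ if $t+\xi_{ji}\ge a/4$ and $F_j(t+\xi_{ji})\le F_j(t)+E_{ji}$, and let $Y_i=0$ otherwise.

On $\{\Xi_j\le a/4\}$, considering the first accepted step shows that $g(\Delta_j)=\sum_iY_i$ unless, for some $i<k$,
$$t+\xi_{ji}\in\mathcal S\quad\text{and}\quad\{t+\xi_{jk},\ t+\xi_{ji}+\xi_{jk}\}\cap\mathcal S\ne\emptyset .$$
Given the exponential variables, this exception and the event $\Xi_j>a/4$ together have probability $O\{(1+\mathcal E)^2a^{2-2q}\}$. Both $g(\Delta_j)1\{\Xi_j\le a/4\}$ and $\sum_iY_i$ are bounded in absolute value by $Me^{s(R+\mathcal E)}$. Hence $\Psi(R)=Mqt^{q-1}\mathbb EY_1+o(1)$. Changing variables to $\Delta=u^q-t^q$,
$$qt^{q-1}\mathbb EY_1=\int_{u\ge a/4}g(\Delta)\min\{1,e^{-[F_j(u)-F_j(t)]/2}\}\,\phi_h(u-t)\,(t/u)^{q-1}\,d\Delta .$$
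For fixed $\Delta$ we have $u-t\to0$, and always $t/u\le4$. By (7), (8) and dominated convergence, the integral tends to $\phi_h(0)\psi(R_0)$.

Suppose that $R_0=0$, and fix $K$. Consider the event that the first $M-1$ steps have $\xi_{ji}\in[1,2]$ and $E_{ji}\le1$, and that $(t+\xi_{jM})^q-t^q\in[-2K,-K]$. For large $a$ it has probability at least $cK/(qt^{q-1})$. By (7), the first $M-1$ proposals are then rejected and the last is accepted. With the bound on the positive part, this gives $\limsup\Psi(R)\le C-cK(1-e^{-sK})$. Letting $K\to\infty$ completes the proof of (10).

**Averaging over $R_j$.** Write $w_j=\mu_j+\Sigma_{jj}^{1/2}Z$. After rotating $W$, we may use the same standard normal $Z$ along the sequence. By Lemma A.1(c), $\mu_j\to0$, and along a subsequence $\Sigma_{jj}\to\varsigma\in[0,1]$.

Consider the event that $H\le C_0a^q$ at the start of stage $j$. It is determined by the past and contains $\Omega$. Since $v_j(t)\ge e^{ca^q}$, on this event $\|e\|/\sqrt{v_j(t)}\to0$. Hence
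$$R_j\to\varsigma Z^2,\qquad R_j\le2Z^2+1. \tag{11}$$
As $s<1/4$, (10) and (11) justify the reverse Fatou lemma. Together with Lemma A.5, it gives
$$\limsup qt^{q-1}\mathbb Eg(\Delta_j)\le M\phi_h(0)\,\mathbb E\psi(\varsigma Z^2)\le M\phi_h(0)\int g\,\bar\chi<0 .$$
This proves (9) for $q>1$.

**The case $q=M=1$.** On $\Omega$, $\Delta_j$ equals $\xi_{j1}$ if the proposal is accepted and zero otherwise, and $|g(\Delta_j)|\le e^{s|\xi_{j1}|}$. On a growing tail, (11) still holds. By (7), dominated convergence and Lemma A.5,
$$\limsup\mathbb Eg(\Delta_j)\le\int g\,\bar\chi\,\phi_h<0,$$
because $\phi_h$ is even. On a non-increasing tail, Lemma A.4(a) shows that a fixed inward increment is eventually accepted, while an outward increment $\Delta$ is accepted with probability at most $e^{-\Delta/2}+o(1)$. The same display then holds with $\lambda=0$. ∎

*Proof of Theorem 3.3, upper bound.* Passing from Lemma A.6 to a rate is standard (Douc et al., 2004). We give a short coupling argument in the style of Hairer and Mattingly (2011).

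For two states $\alpha,\tilde\alpha$, let $\bar a=\max(\|\alpha\|_\infty,\|\tilde\alpha\|_\infty)$. By Lemma A.6,
$$PV(\alpha)+PV(\tilde\alpha)\le V(\alpha)+V(\tilde\alpha)-c(1+\bar a)^{1-q}e^{s\bar a^q}+C_1 .$$
Choose $a_0$ so that the subtracted term exceeds $2C_1$ when $\bar a>a_0$. Run two copies of the chain, independently when $\bar a>a_0$. When $\bar a\le a_0$, use Lemma A.3(a) to make them coalesce with a fixed probability $\varepsilon>0$. They move together after coalescence.

Let $B=(C_1+1)/\varepsilon$. Set $S_N=B+V(\alpha^{(N)})+V(\tilde\alpha^{(N)})$ before coalescence and $S_N=0$ afterwards. When $\bar a\le a_0$ and $S_N>0$, the value $S_N$ is bounded and its conditional mean drops by at least $\varepsilon B-C_1=1$. When $\bar a>a_0$, we have $S_N\le Ce^{s\bar a^q}$. In both cases,
$$\mathbb E[S_{N+1}\mid\text{past}]\le\{1-c(1+\bar a)^{1-q}\}S_N .$$
For $A\ge1$, this nonnegative supermartingale ever exceeds $e^{A^q}$ with probability at most $S_0e^{-A^q}$. While $0<S_N\le e^{A^q}$, we have $\bar a\le CA$. Since $S_N\ge1$ before coalescence,
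$$P(S_N>0)\le S_0\{e^{-A^q}+e^{-cNA^{1-q}}\}.$$
Take $A=N^{1/(2q-1)}$ and start the second copy from $\pi$. By Lemma A.1(d), $\pi(V)<\infty$. Hence
$$\|P^N(\alpha,\cdot)-\pi\|_{TV}\le CV(\alpha)\exp\{-cN^{q/(2q-1)}\},$$
and integrating over $\pi$ bounds $\beta(N)$. ∎

*Proof of Theorem 3.3, lower bound.* Assume that the right tail is growing. For large $a$, let $I=[a,a+a^{1-q}]$ and $x=|T(a)|\ge e^{ca^q}$. On $I$ we have $x\le|T|\le Cx$. Let $\alpha_j\in I$ for all $j\in J$, with the other coordinates arbitrary, and let $\theta_j$ denote the values after the refresh. By Lemma A.1(b), the event
$$\{\Lambda\le a,\quad\Xi\le a/4,\quad|\theta_j|\ge x/a\text{ for all }j\in J\}$$
fails with probability $O(1/a)$, which is $O(a^{1-q})$.

On this event, suppose that step $i$ of stage $j$ is the first accepted step in $J$. Lemma A.2 gives $R_j\le C\Lambda^2$ and $|z_j|\ge d_j|\theta_j|-Ca\ge c|\theta_j|$, so $R_j\ge c\,\theta_j^2/x^2$. By (8), acceptance requires
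$$\big|(\alpha_j+\xi_{ji})^q-\alpha_j^q\big|\le E_{ji}+C\{\Lambda^2+\log_+(x/|\theta_j|)\}.$$
The right side is independent of $\xi_{ji}$, and it has bounded expectation by Lemma A.1(b). Since $\alpha_j+\xi_{ji}\ge a/2$, the probability of this requirement is $O(a^{1-q})$.

Summing over $(j,i)$, one sweep changes $\alpha_J$ with probability at most $Ca^{1-q}$, uniformly in the other coordinates. Since $\pi$ has a density, $\|P^N(\alpha,\cdot)-\pi\|_{TV}\ge(1-Ca^{1-q})^N$ on $I^p$. Lemma A.1(d) gives $\pi(I^p)\ge e^{-Ca^q}$. Therefore
$$\beta(N)\ge\exp(-Ca^q-CNa^{1-q}),$$
and the choice $a=N^{1/(2q-1)}$ completes the proof. ∎

*Proof of Theorem 3.4.* For $q=1$, Lemma A.6 and $V\le pe^{sa}$ give $PV\le(1-c)V$ outside a compact set, so Lemma A.3(a) applies.

For $1<q\le2$, a growing right tail has $T(t+\delta)^2/T(t)^2\ge\exp(c\delta t^{q-1})$ for each $\delta>0$ and large $t$, and similarly on the left. Thus (1) fails, and Theorem 3.1 applies.

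For $q<1$, the obstruction is that of Jarner and Tweedie (2003), which we verify directly. By Lemma A.1(d), $\pi([2a,2a+1]^p)\ge e^{-Ca^q}$. Let $N=\lfloor a/(2\,\mathbb E\Xi)\rfloor$. By Markov's inequality, the increments of the first $N$ sweeps have total absolute value at most $a$ with probability at least $1/2$. So the stationary chain stays in $\{\alpha_1\ge a\}$ for $N$ sweeps with probability at least $e^{-Ca^q}/2$. As $a\to\infty$, this contradicts the conclusion of Lemma A.3(b). ∎
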